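# Lost Ballots in Liquid Democracy: Pure versus Mixed Default Delegations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the default delegation model of liquid democracy, a ballot is lost when everyone on its delegation path abstains. We ask how many ballots $n$ selfish voters lose, and whether it matters if they randomize their delegations. Suppose that voters lie in $[0,1]$, share a fixed tolerance $\tau\in(0,1]$, and each vote with probability at least a constant $p=1-q\in(0,1)$. We prove that the worst-case expected number of lost ballots is asymptotic to $\frac{q}{p\tau}\log_{1/q}n$ for pure Nash equilibria, and to $(q/p)^{3/2}\sqrt{n/\tau}$ for mixed and coarse correlated equilibria. Under the same turnout assumption, with arbitrary tolerances in $[0,1]$, the worst-case additive Price of Anarchy of pure equilibria is $\Theta(\log^2 n)$, and it is $\Theta(\log n)$ under mutual acceptance. The previous bound was linear in $n$. We also determine the orders of growth in every higher dimension.

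## 1 Introduction

On a liquid democracy platform, a participant can name a default delegate, who receives her ballot whenever she does not vote. The ballot is passed on until it meets someone who does vote. A delegation cycle therefore wastes ballots only if all of its members abstain together [Behrens et al., 2022]. Brill et al. [2026] turned this observation into a game, in which voters on a line turn out at random and want to be represented by someone close to them. They showed that, under mild assumptions, rational voters form cycles.

This explains why cycles appear, but not how much they waste. A single cycle through all voters almost never loses a ballot. A selfish voter, however, may prefer a short cycle of close neighbors, and she ignores the risk that this imposes on everyone whose ballot passes through her. A large electorate could contain many such cycles, and their losses could add up to a constant fraction of all ballots.

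A second issue is that pure equilibria need not exist in this game. Mixed equilibria always exist, but a voter who cannot foresee the choices of others may close a short cycle by accident. We therefore ask: *how many ballots are lost at equilibrium as the electorate grows, and how much does randomization add?*

For voters on a line whose turnout and tolerance are bounded away from zero, the worst case is logarithmic in $n$ for pure equilibria and of order $\sqrt n$ for mixed ones. For example, if every voter has tolerance $1$ and votes at least half of the time, the two worst cases are asymptotic to $\log_2 n$ and $\sqrt n$ ballots.

### 1.1 Related Work

**Default Delegations.** The closest work is that of Brill et al. [2026], whose model we use. They consider pure equilibria, prove that the Price of Anarchy is unbounded, and bound its additive version by $(1-p_{\min})\sum_i\tau_i$, where $p_{\min}$ is the lowest turnout probability and the $\tau_i$ are the tolerances. They note that a single cycle minimizes the number of lost ballots, and they study the loss at equilibrium by simulation. Grossi et al. [2026] measure voting power through the probability that one voter's ballot reaches another, and they observe that it decays geometrically along a path. We use both this quantity and this observation.

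**Lost Ballots.** Christoff and Grossi [2017] examine the effect of cycles in random profiles. They suggest that game-theoretic models could tell whether cycles leave large parts of an electorate unrepresented. Brill et al. [2022] and Li and Pournaras [2026] evaluate backup delegations experimentally. The latter also propose to keep delegations sealed while they are formed, which is one setting in which voters cannot react to the realized delegation graph.

**Quality of Equilibria.** Bloembergen et al. [2019] study the accuracy of equilibria in a different delegation game. For arbitrary preferences over delegates, Noel et al. [2021] show that even the best mixed equilibrium can obtain a vanishing fraction of the optimal welfare.

Three general ideas that we use come from elsewhere. Random collisions make mixed equilibria costly in load balancing [Koutsoupias and Papadimitriou, 1999]. Bounds derived from fixed deviations extend to coarse correlated equilibria [Blum et al., 2008; Roughgarden, 2015]. Bounding connection costs by packing balls is standard for greedy Steiner trees [Alon and Azar, 1993].

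### 1.2 Our Contribution

Table 1 summarizes our bounds on the welfare lost at equilibrium. For voters with a common tolerance $\tau$, dividing an entry by $\tau$ gives the worst-case expected number of lost ballots.

| Instances | Pure equilibria | Mixed and coarse correlated equilibria |
|---|---|---|
| Line, common tolerance $\tau>0$ | $\sim\frac qp\log_{1/q}n$ | $\sim(q/p)^{3/2}\sqrt{\tau n}$ |
| Line, mutual acceptance | $\Theta(\log n)$ | $\Theta(\sqrt n)$ |
| Line, arbitrary tolerances | $\Theta(\log^2n)$ | $\Theta(\sqrt n)$ |
| Cube $[0,1]^D$, $D\ge2$ | $\Theta(n^{1-1/D}\log^{1/D}n)$ | $\Theta(n^{D/(D+1)})$ |

*Table 1: Worst-case difference between optimal and equilibrium welfare. Tolerances lie in $[0,1]$, and turnout probabilities are at least a constant $p=1-q$.*

**Structure of Equilibria.** In Section 3 we consider the voters with turnout at least $p$ who fall more than $\varepsilon$ short of their ideal utility. At equilibrium, their number is bounded independently of $n$. We also represent voters by intervals whose overlaps are controlled by the flow of ballots.

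**Quality of Pure Equilibria.** In Section 4 we prove the pure bounds for the line. We also give instances in which even the best pure equilibrium loses $\Omega(\log n)$ ballots.

**Quality of Mixed Equilibria.** In Section 5 we prove the mixed bounds for the line. With a common tolerance, independent randomization already attains the worst case over all coarse correlated equilibria, including the leading constant. Section 6 treats higher dimensions.

The main text explains the arguments, and the Appendix contains the full proofs.

## 2 The Default Delegation Model

We recall the model of Brill et al. [2026], restate it in terms of costs, and extend it to random profiles.

**Instances.** There is a set $V$ of $n\ge2$ voters. Voter $i$ has a position $x_i\in[0,1]$, a turnout probability $p_i\in[0,1]$, and a tolerance $\tau_i$. We assume $\tau_i\in[0,1]$ throughout, as in the experiments of Brill et al. We write $\mathrm{dist}(i,j)=|x_i-x_j|$. Where stated, positions lie instead in $[0,1]^D$ with the Euclidean distance.

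An instance is *symmetric* if all tolerances are equal. It satisfies *mutual acceptance* if $\mathrm{dist}(i,j)\le\tau_i$ implies $\mathrm{dist}(i,j)\le\tau_j$. It is in *general position* if positions are distinct and $\mathrm{dist}(i,j)\neq\tau_i$ for all $i\ne j$. Our upper bounds do not need general position, and our lower bounds satisfy it.

We fix $p\in(0,1)$ and put $q=1-p$. A *$p$-instance* is one with $p_i\ge p$ for all $i$. Asymptotic notation treats $p$, the dimension $D$, and a common tolerance $\tau$ as constants.

**Delegations and Costs.** A profile $\boldsymbol d$ gives each voter $i$ a default delegate $d(i)\in V$, possibly herself. Let $\pi(\boldsymbol d,i)$ be the sequence $i,d(i),d(d(i)),\dots$, stopped before its first repetition. Each voter $j$ votes independently with probability $p_j$. The first voter on $\pi(\boldsymbol d,i)$ who votes is the *ultimate delegate* of $i$. If there is none, the ballot of $i$ is *lost*.

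Voter $i$ has utility $\tau_i-\mathrm{dist}(i,j)$ if her ultimate delegate is $j$, and utility $0$ if her ballot is lost. Her *cost* is $\tau_i$ minus her utility, so it equals $\mathrm{dist}(i,j)$ in the first case and $\tau_i$ in the second.

**Equilibria.** Let $\sigma$ be a distribution over profiles, independent of turnout, and let $c_i$ be the expected cost of $i$ under $\sigma$.

**Definition 1.** The distribution $\sigma$ is a *coarse correlated equilibrium (CCE)* if no voter can lower her expected cost by always nominating some fixed $j\in V$ while the others follow $\sigma$. It is a *mixed Nash equilibrium (NE)* if, in addition, the nominations are independent, and a *pure NE* if they are deterministic.

Mixed equilibria always exist, as the game is finite. Pure ones may not [Brill et al., 2026, Theorem 2].

**Measures of Quality.** Let $\mathrm{Lost}(\sigma)$ be the expected number of lost ballots, and let $\mathrm{Cost}(\sigma)=\sum_ic_i$. The social welfare is $SW(\sigma)=\sum_i\tau_i-\mathrm{Cost}(\sigma)$. We put
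$$\mathrm{Gap}(\sigma)=\max_{\boldsymbol d}SW(\boldsymbol d)-SW(\sigma).$$
The *additive Price of Anarchy* of an instance is the largest gap of a pure NE.

**Observation 1.** *Every $\sigma$ satisfies $\mathrm{Gap}(\sigma)\le\mathrm{Cost}(\sigma)$ and $(\min_i\tau_i)\,\mathrm{Lost}(\sigma)\le\mathrm{Cost}(\sigma)$. In a $p$-instance, a cycle through all voters with total edge length $\ell$ has cost at most $(\ell+1)q/p$. On the line, this gives $\mathrm{Gap}(\sigma)\ge\mathrm{Cost}(\sigma)-3q/p$.*

**Example 1.** Place three voters at $0$ and three at $1/4$, all with turnout $1/2$ and tolerance $1$. A cycle through all six loses $3/32$ ballots in expectation.

If each triple forms its own cycle, every voter has cost $1/8$. Shortening the cycle raises this cost, and delegating to the other triple costs $11/64$. This is a pure NE, and it loses $3/4$ ballots.

If every voter instead nominates one of her two companions uniformly at random, her cost is $3/16$. Delegating to the other triple now costs $25/128$. This is a mixed NE, and it loses $9/8$ ballots.

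Some assumption on turnout is needed for a sublinear gap, even in symmetric instances.

**Example 2.** Let all tolerances be $1/2$. Voters $A$ and $B$ are at $0.3$ and $0.7$ and have turnout $1/2$. The others lie in $[0,0.01]$ and never vote. It is a pure NE for $A$ to nominate $B$ and for everyone else to nominate $A$. If $A$ nominated herself, each of the $n-2$ non-voters would gain more than $0.04$, so the gap is $\Omega(n)$.

Similarly, bounds on lost ballots must depend on the tolerances, since a voter with tolerance $0$ has no reason to delegate.

## 3 Structure of Equilibria

For $i\ne j$, we say that the ballot of $j$ *reaches* $i$ if $i$ lies on $\pi(\boldsymbol d,j)$ and all voters before $i$ on this path abstain. Let $r(j,i)$ be the probability of this event. A ballot cannot be likely to reach many voters.

**Lemma 2.** *Let $j,i_1,\dots,i_t$ be distinct voters with turnout at least $p$, where $t\ge1$.*

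1. *Under every distribution over profiles, $\sum_s r(j,i_s)\le q/p$.*
2. *Under a deterministic profile, $\min_s r(j,i_s)\le q^t$.*

The difference between these two statements is the source of the separation between pure and mixed equilibria. Under a deterministic profile, a ballot reaches only $O(\log(1/\varepsilon))$ such voters with probability above $\varepsilon$. Under a random profile, this number can be of order $1/\varepsilon$.

The next lemma is the only property of equilibria that our upper bounds use. A voter can nominate a neighbor and share the fate of that neighbor's ballot, unless it comes back to her. Brill et al. [2026, Theorem 8] use a special case of this deviation to describe how paths enter a cycle.

**Lemma 3.** *In every CCE, $c_i\le(1-p_i)\tau_i$ for all $i$. Moreover, if $j\ne i$, $\beta\ge1$ and $\tau_i\le\beta\tau_j$, then*
$$c_i\le(1-p_i)\big(\mathrm{dist}(i,j)+\beta c_j+\tau_i\,r(j,i)\big).$$

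Because of the factor $1-p_i$, two neighbors with similar high costs are stable only if the ballot of one often reaches the other. Lemma 2 limits how many voters can be tied together in this way.

**Theorem 4.** *Consider any instance with positions in $[0,1]^D$, and let $\varepsilon\in(0,1]$. The number of voters with $p_i\ge p$ and $c_i>\varepsilon$ is*

1. *$O(\varepsilon^{-D}\log(2/\varepsilon))$ in every pure NE, and*
2. *$O(\varepsilon^{-D-1})$ in every CCE.*

*The constants depend only on $p$ and $D$.*

Theorem 4 assumes nothing about the remaining voters. It therefore applies to random electorates, whose minimum turnout may tend to zero.

**Corollary 5.** *Let the pairs $(p_i,\tau_i)$ be independent and identically distributed, with $\Pr[p_i=0]=0$ and $\mathbb E[\tau_i]>0$. Almost surely, $SW(\sigma)/\sum_{i\le n}\tau_i\to1$ as $n\to\infty$, uniformly over all positions and all CCE $\sigma$.*

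In the experiments of Brill et al. [2026, Table 2], equilibria found by best responses improve from 97.6% to 99.7% of a welfare upper bound as $n$ grows from 20 to 200. Corollary 5 shows that, for uniformly drawn parameters without rounding, this ratio tends to 100% for every equilibrium.

For sharp constants on the line, we need a finer description.

**Lemma 6.** *Let $\tau>0$, $1\le\beta<1/q$, and $\theta=1/q-\beta$. Fix a CCE on the line and a set $S$ of voters with turnout at least $p$ and tolerances in $[\tau/\beta,\tau]$. For $i\in S$, let $I_i$ be the closed interval of length $\theta c_i$ centered at $x_i$. Then $|I_i|\le\tau$, and for distinct $i,j\in S$:*

1. *$|I_i\cap I_j|\le\frac\tau2\big(r(i,j)+r(j,i)\big)$;*
2. *$|I_i\cap I_j|\le\tau\,r(j,i)$ if $c_j\le c_i$.*

The total length of these intervals is proportional to the total cost of $S$. Bounding the cost thus becomes a packing problem.

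## 4 Quality of Pure Equilibria

In a pure NE, Lemmas 2 and 6 imply that any $t$ of the intervals have a common part of length at most $\tau q^{t-1}$. After a slight trimming, no point is covered more than $\lceil\log_{1/q}n\rceil$ times. This gives the right leading constant.

**Theorem 7.** *In a symmetric $p$-instance on the line with tolerance $\tau\in(0,1]$, every pure NE satisfies*
$$\mathrm{Cost}\le\frac qp\Big(\log_{1/q}n+\frac4p\Big).$$
*For all large $n$, there is such an instance with a pure NE in which both $\tau\cdot\mathrm{Lost}$ and $\mathrm{Gap}$ are at least $(1-o(1))\frac qp\log_{1/q}n$.*

The lower bound extends Example 1. Tight clusters form their own cycles, and they are spaced just widely enough that nobody gains by nominating a member of the next cluster. If we widen the spacing by a constant factor, all pure equilibria keep their ballots inside the clusters. The logarithm therefore cannot be avoided by selecting a better pure equilibrium.

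**Theorem 8.** *Fix $\tau\in(0,1]$. For all large $n$, there is a symmetric $p$-instance on the line with tolerance $\tau$ that has a pure NE, and in which every pure NE has $\mathrm{Lost}=\Omega(\log n)$ and $\mathrm{Gap}=\Omega(\log n)$.*

We next allow tolerances to differ.

**Theorem 9.** *Consider pure Nash equilibria of $p$-instances on the line.*

1. *Under mutual acceptance, the worst-case gap is $\Theta(\log n)$.*
2. *For arbitrary tolerances in $[0,1]$, the worst-case gap is $\Theta(\log^2n)$.*
3. *If all tolerances are at least $\tau_{\min}>0$, then $\mathrm{Lost}=O((\log n)/\tau_{\min})$, with a constant depending only on $p$.*

The second logarithm comes from $\Theta(\log n)$ interleaved populations that never delegate to one another. Tolerant voters find the short cycles of intolerant voters too risky. Intolerant voters find the long cycles of tolerant voters too distant. Mutual acceptance prevents so many populations from each spreading across the whole line.

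## 5 Quality of Mixed Equilibria

For random profiles, we control only the sum of the pairwise overlaps of the intervals. The Cauchy–Schwarz inequality turns this into a bound that is again asymptotically exact.

**Theorem 10.** *In a symmetric $p$-instance on the line with tolerance $\tau\in(0,1]$, every CCE satisfies*
$$\mathrm{Cost}\le(q/p)^{3/2}\sqrt{\tau n}+O(\log n).$$
*For all large $n$, there is such an instance with a mixed NE in which both $\tau\cdot\mathrm{Lost}$ and $\mathrm{Gap}$ are at least $(1-o(1))(q/p)^{3/2}\sqrt{\tau n}$. In $p$-instances on the line with arbitrary tolerances in $[0,1]$, every CCE has cost $O(\sqrt n)$.*

A cluster of $m$ voters who agree on a cycle loses each ballot with probability $q^m$. If they nominate one another at random, the probability is of order $1/m$. No member can repair this alone, because all her companions look alike to her. About $\sqrt n$ clusters, each of size about $\sqrt n$, are then stable.

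Mixed equilibria depend on exact indifference, so one might suspect that this construction relies on shared positions. We show that the indifference equations are nondegenerate, which yields exact equilibria in general position.

## 6 A Variant of the Model: Higher Dimensions

Brill et al. [2026] suggest richer opinion spaces as an extension. The loss remains sublinear in every fixed dimension, but it is polynomial even for pure equilibria in the plane.

**Theorem 11.** *Fix $D\ge2$. In $p$-instances with positions in $[0,1]^D$, every pure NE has cost $O(n^{1-1/D}\log^{1/D}n)$, and every CCE has cost $O(n^{D/(D+1)})$. For every fixed $\tau\in(0,1]$, both $\mathrm{Lost}$ and $\mathrm{Gap}$ attain these orders in pure and mixed NE, respectively, of symmetric $p$-instances with tolerance $\tau$.*

## 7 Conclusion

When turnout and tolerance are bounded away from zero, pure equilibria on the line lose only logarithmically many ballots. Randomization can raise the loss to order $\sqrt n$, and no further. This suggests a cost of hiding delegations, since voters who cannot see the realized graph cannot repair accidental short cycles. The comparison concerns worst cases: it does not say that such voters must reach a bad equilibrium.

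Two questions remain open. We do not know whether every $p$-instance on the line has some mixed equilibrium of polylogarithmic cost. Also, our lower bounds use clustered electorates, and the loss in pure equilibria may be smaller for evenly spread ones.

## Appendix A: Omitted Proofs

### Proof of Observation 1

The first two inequalities hold because costs are nonnegative and a lost ballot costs its owner her tolerance.

Consider a cycle through all voters. The distance from a voter to her ultimate delegate is at most the total length of the edges that her ballot traverses. Each edge is traversed by at most $q+q^2+\dots=q/p$ ballots in expectation. Lost ballots add a cost of at most $nq^n\le\sum_{t=1}^nq^t\le q/p$. On the line, the cycle that visits the voters from left to right has length at most $2$. ∎

### Proof of Lemma 2

Fix a profile. Among those of $i_1,\dots,i_t$ that lie on $\pi(\boldsymbol d,j)$, the $s$-th to appear is preceded by $s$ voters with turnout at least $p$, counting $j$. She is therefore reached with probability at most $q^s$. Voters off the path are never reached. This proves both claims for a deterministic profile, and the first is preserved by averaging. ∎

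### Proof of Lemma 3

Self-nomination has expected cost $(1-p_i)\tau_i$, which gives the first claim.

For the second, fix a realization of the profile $\boldsymbol d$ and of turnout. Let $C_j$ be the realized cost of $j$, and let $R$ be the event that the ballot of $j$ reaches $i$. Let $C'$ be the cost that $i$ would have if she abstained and nominated $j$, with everything else unchanged. We claim that
$$C'\le\mathrm{dist}(i,j)+\beta C_j+\tau_i\mathbf 1_R .$$

If $R$ occurs, the ballot of $i$ returns to her and is lost, so $C'=\tau_i$. Otherwise, either $i$ is not on $\pi(\boldsymbol d,j)$, or someone before her on this path votes. In both cases her ballot ends exactly as that of $j$ does. If it is cast, the triangle inequality gives $C'\le\mathrm{dist}(i,j)+C_j$. If it is lost, then $C'=\tau_i\le\beta\tau_j=\beta C_j$. This proves the claim.

The variable $C'$ does not depend on the turnout of $i$, so always nominating $j$ has expected cost $(1-p_i)\mathbb E[C']$. In a CCE, this is at least $c_i$. The argument is valid in any metric space. ∎

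### Proof of Theorem 4

For $\lambda\in(0,1)$, consider the voters with $p_i\ge p$ and $\lambda<c_i\le(1+p)\lambda$. Put $\delta=p^2\lambda/2$, and partition the cube into $\lceil\sqrt D/\delta\rceil^D$ cells of diameter at most $\delta$.

Among the considered voters in a given cell, let $j$ have the largest tolerance. For any other such voter $i$, Lemma 3 with $\beta=1$ gives
$$\lambda<c_i\le\delta+q(1+p)\lambda+r(j,i)=\lambda-\delta+r(j,i).$$
Hence $r(j,i)>\delta$. By Lemma 2, the cell contains at most $1+\log_{1/q}(1/\delta)$ considered voters in a pure NE, and at most $1+q/(p\delta)$ in a CCE.

Summing over cells gives $O(\lambda^{-D}\log(2/\lambda))$ and $O(\lambda^{-D-1})$ voters, respectively. All costs are at most $1$ by Lemma 3. Summing over the values $\lambda=\varepsilon(1+p)^s<1$, $s\ge0$, proves the theorem. ∎

For later use, let $N(\varepsilon)$ be the number of voters with $c_i>\varepsilon$. For every CCE and every $\varepsilon_0\in(0,1]$,
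$$\mathrm{Cost}=\int_0^1N(\varepsilon)\,d\varepsilon\le n\varepsilon_0+\int_{\varepsilon_0}^1N(\varepsilon)\,d\varepsilon.\tag{1}$$

### Proof of Corollary 5

For all rational $p,\varepsilon\in(0,1)$, Theorem 4 and the bound $c_i\le1$ give
$$\mathrm{Cost}(\sigma)\le|\{i\le n:p_i<p\}|+\varepsilon n+K,$$
where $K$ is independent of $n$, the positions and $\sigma$. By the strong law of large numbers, the right-hand side divided by $n$ tends almost surely to $\Pr[p_1<p]+\varepsilon$. This limit can be made arbitrarily small. Since $\frac1n\sum_{i\le n}\tau_i\to\mathbb E[\tau_1]>0$ almost surely, the claim follows. ∎

### Proof of Lemma 6

By Lemma 3, $|I_i|\le\theta q\tau\le\tau$, and
$$c_i/q-\beta c_j-\mathrm{dist}(i,j)\le\tau\,r(j,i).\tag{2}$$
Put $\Delta=\theta(c_i+c_j)/2-\mathrm{dist}(i,j)$, so that $|I_i\cap I_j|\le\max\{0,\Delta\}$. Averaging (2) with the same inequality for the pair $(j,i)$ gives $\Delta\le\frac\tau2(r(i,j)+r(j,i))$. If $c_j\le c_i$, the left-hand side of (2) is at least $\theta c_i-\mathrm{dist}(i,j)\ge\Delta$. ∎

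### A Packing Lemma

**Lemma 12.** *In the setting of Lemma 6, the following hold.*

1. *If the equilibrium is pure and the positions of $S$ lie in an interval $J$ of length $\ell$, then*
$$\theta\sum_{i\in S}c_i\le\ell\,(1+\log_{1/q}n)+3\tau/p.$$
2. *For every CCE,*
$$\theta\sum_{i\in S}c_i\le1+\sqrt{\tau nq/p}+(2\tau/p)(1+\ln n).$$

*Proof.* The left-hand side is $\sum_i|I_i|$. In the second part, take $J=[0,1]$. Let $e_1\ge e_2\ge\dots$ be the lengths by which the intervals extend to the right of $J$. All centers lie in $J$, so the intervals corresponding to $e_1,\dots,e_t$ have a common part of length at least $e_t$. The left side of $J$ is treated in the same way.

(1) Any $t$ of the intervals have a common part of length at most $\tau q^{t-1}$. For $t=1$, this is the bound $|I_i|\le\tau$. For $t\ge2$, let $j$ have the least cost among their owners. By Lemma 2, another owner $i$ has $r(j,i)\le q^{t-1}$, and Lemma 6 applies. In particular $\sum_te_t\le\tau/p$, so the total length outside $J$ is at most $2\tau/p$.

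Let $K=\lceil\log_{1/q}n\rceil$ and $\delta=\tau q^K\le\tau/n$. Replace each $I_i$ by the concentric open interval of length $\max\{0,|I_i|-\delta\}$. If a point lay in $K+1$ of the new intervals, the corresponding original ones would have a common part longer than $\tau q^K$, which is impossible. Therefore
$$\sum_i|I_i\cap J|\le K\ell+n\delta\le\ell\,(1+\log_{1/q}n)+\tau.$$

(2) By Lemmas 2 and 6, every $U\subseteq S$ satisfies
$$\sum_{i,j\in U,\ i\ne j}|I_i\cap I_j|\le\tau|U|\,q/p,\tag{3}$$
where the sum is over ordered pairs. Hence $e_t\le\tau q/(p(t-1))$ for $t\ge2$. With $e_1\le\tau$, this gives $\sum_te_t\le(\tau/p)(1+\ln n)$.

Let $f(y)$ be the number of intervals containing $y$, and let $F=\int_0^1f$. The Cauchy–Schwarz inequality and (3) give
$$F^2\le\int_0^1f^2\le F+\tau nq/p.$$
Thus $F\le1+\sqrt{\tau nq/p}$. ∎

### Clustered Instances

In a *clustered instance*, all voters have turnout exactly $p$ and are partitioned into clusters of size at least $2$. The members of a cluster $A$ share a position and a tolerance $\tau_A\in(0,1]$. Different clusters have different positions.

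In the *cyclic profile*, each cluster forms one cycle. In the *uniform profile*, each voter independently nominates a uniformly random other member of her cluster. In either case, let $L_A\in(0,q^2]$ be the probability that a given member of $A$ loses her ballot. Her expected cost is $\tau_AL_A$.

**Lemma 13.** *Suppose that every ordered pair of distinct clusters $A,B$ satisfies one of the following:*

- *(C1) $L_A=L_B$ and $\mathrm{dist}(A,B)>p\tau_AL_A/(q(1-L_A))$;*
- *(C2) $\mathrm{dist}(A,B)\ge\tau_AL_A/q$;*
- *(C3) $L_A\le qL_B$.*

*If the profile is cyclic, it is a pure NE, and it remains one after every sufficiently small perturbation of the positions. If the profile is uniform and all clusters have more than $2+2/p^2$ members, every sufficiently small perturbation has a mixed NE that tends to the uniform profile as the perturbation vanishes.*

*Proof.* A member of $A$ who nominates a member of $B$ has expected cost
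$$q\big((1-L_B)\,\mathrm{dist}(A,B)+L_B\tau_A\big).$$
Each condition makes this strictly larger than $\tau_AL_A$. For (C2), we use $\tau_A>\tau_AL_A/q$. Self-nomination costs $q\tau_A>\tau_AL_A$. In the cyclic profile, any deviation within the cluster shortens the cycle and is also strictly worse. Strict inequalities survive small changes of positions and probabilities, which settles the cyclic case.

For the uniform case, it remains to keep each voter exactly indifferent among the other members of her cluster. Fix a cluster $A$ of size $m$. Let $F_{ij}$ be the probability that the ballot of $i$ is lost, given that she abstains and nominates $j$. Before the perturbation, nominating $j$ costs her $q\tau_AF_{ij}$.

Indifference is a system of $m(m-2)$ equations in the $m(m-2)$ free nomination probabilities of $A$. The equations are polynomial in these probabilities and in the pairwise distances. By symmetry, they hold at the uniform profile with zero distances. By the implicit function theorem, it suffices to show that their Jacobian in the probabilities is nonsingular at this point.

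Consider a direction $(z_{kl})_{k\ne l}$, where $z_{kl}$ changes the probability that $k$ nominates $l$ and $\sum_lz_{kl}=0$ for each $k$. Put $s_l=\sum_{k\ne l}z_{kl}$, so that $\sum_ls_l=0$. The function $F_{ij}$ is linear in the strategy of each voter $k\ne i$. There are two cases.

- Let $k=j$. If $j$ nominates $i$, the loss probability is $q$. All her other choices give a common value of at most $q^2$. Call the difference $a$, so that $a\ge pq$.
- Let $k\notin\{i,j\}$. The choices $i$ and $j$ give the same loss probability, because both lose the ballot if it passes $k$. All other choices give a common value, smaller by some $b\ge0$. The number $b$ is at most the probability that the ballot reaches $k$. By symmetry and the geometric sum in Lemma 2, $b\le q/(p(m-2))$.

Since $m>2+2/p^2$, we have $a>2b$. The derivative of $F_{ij}$ in direction $z$ is
$$a z_{ji}+b\sum_{k\notin\{i,j\}}(z_{ki}+z_{kj})=(a-b)z_{ji}-bz_{ij}+b(s_i+s_j).\tag{4}$$

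If $z$ is in the kernel of the Jacobian, then (4) equals a number $\gamma_i$ that does not depend on $j$. Summing over $j\ne i$ gives
$$(a+(m-3)b)\,s_i=(m-1)\gamma_i.$$
So $\gamma_i=\kappa s_i$ for some $\kappa>0$, and $\sum_i\gamma_i=0$. Summing (4) over $i\ne j$ instead gives
$$(m-3)b\,s_j=-\gamma_j=-\kappa s_j.$$
Hence all $s_j$ and $\gamma_j$ vanish. Now (4) yields $(a-b)z_{ji}=bz_{ij}$ for all $i\ne j$. As $a-b>b\ge0$, an entry of largest absolute value must be zero. Thus $z=0$. ∎

Arbitrarily small perturbations put an instance in general position. We use Lemma 13 in this way in all the constructions below.

**Lemma 14.** *Fix $D\ge1$ and $\tau\in(0,1]$. For all large $n$, there is a symmetric $p$-instance in $[0,1]^D$, in general position and with tolerance $\tau$, that has an equilibrium with*
$$\min\{\tau\cdot\mathrm{Lost},\ \mathrm{Gap}\}\ge(1-o(1))\,\frac qp\,mM^{D-1},$$
*where $m$ and $M$ are integers with $n=\Theta(mM^D)$. The equilibrium can be taken pure with $m\sim\frac1D\log_{1/q}n$, or mixed with $m^{D+1}\sim(q\tau/p)^Dn$.*

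*Proof.* Let $L_m$ be the loss probability in a cluster of size $m$. In the cyclic profile, $L_m=q^m$. In the uniform profile, the number $T$ of voters on a given voter's path satisfies
$$\Pr[T>t]=\prod_{s=1}^t\Big(1-\frac{s-1}{m-1}\Big)\qquad(t\le m).$$
Hence $L_m=\mathbb E[q^T]$ is nonincreasing in $m$. By dominated convergence,
$$(m-1)L_m=\sum_{t\ge1}(t-1)q^t\Pr[T>t-1]\longrightarrow q^2/p^2.$$

In both cases, define for large $m$
$$w_m=\frac{p\tau L_m}{q(1-2L_m)},\qquad M_m=\Big\lfloor\frac{1-\tau L_m/q}{w_m}\Big\rfloor\sim\frac{q}{p\tau L_m}.$$
Given $n$, take the largest $m$ with $m(M_m^D+1)\le n$, and write $w=w_m$ and $M=M_m$. Put a cluster of size $m$ at each point of $\{0,w,\dots,(M-1)w\}^D$. The remaining voters, at least $m$ in number, form one cluster at $(1,\dots,1)$.

Pairs of grid clusters satisfy (C1). The last cluster is at distance at least $\tau L_m/q$ from the grid, so pairs involving it satisfy (C2). Lemma 13 applies, and the grid clusters alone give
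$$\tau\cdot\mathrm{Lost}\ge\tau mM^DL_m\sim\frac qp\,mM^{D-1}.$$

A single cycle can visit all voters by snaking through the grid, with total length $O(M^Dw+1)=O(M^{D-1})$. By Observation 1, its cost is $O(M^{D-1})$. Since $m\to\infty$, the bound on the gap follows. The perturbation changes these quantities by arbitrarily little.

In the cyclic case, $M_m=\Theta(q^{-m})$. In the uniform case, $M_m\sim pm/(q\tau)$. The maximality of $m$ now gives $n=\Theta(mM^D)$ and the stated asymptotics of $m$. ∎

### Proof of Theorem 7

Apply Lemma 12(1) with $S=V$, $\ell=1$ and $\beta=1$, so that $\theta=p/q$. This gives the upper bound, as $1+3\tau/p\le4/p$. The lower bound is the pure case of Lemma 14 with $D=1$. ∎

### Proof of Theorem 8

For an integer $k$, put $w=2\tau q^{k-1}/p^2$ and $M=\lfloor1/w\rfloor$. Take the largest $k$ with $k(M+1)\le n$, so that $k=\Theta(\log n)$. Place clusters of size $k$ at $0,w,\dots,(M-1)w$, and place the remaining voters in one cluster at $1$. Condition (C2) holds for all pairs, so the cyclic profile is a pure NE.

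Let $\boldsymbol d$ be any pure NE of this unperturbed instance, and let $A$ be one of the first $M$ clusters. All expected costs are positive, since everyone may abstain. Call a member of $A$ *cheap* if her expected cost is at most $\eta=\tau q^k/p$. Nominating an outsider costs at least $qpw=2\eta$, and self-nomination costs $q\tau>\eta$ for large $k$. So a cheap voter nominates another member of $A$. We show in three steps that all members are cheap.

*Step 1: One path contains all of $A$.* Let $j$ have the least cost in $A$. For $i\in A\setminus\{j\}$, Lemma 3 gives $c_i\le qc_i+q\tau r(j,i)$, and hence
$$0<c_i\le(q/p)\,\tau\,r(j,i).$$
Thus $\pi(\boldsymbol d,j)$ contains $A$. Its last member $v$ from $A$ has $r(j,v)\le q^{k-1}$ and is therefore cheap. It follows that $d(v)$ is an earlier member of $A$ on the path. The part of the path from $d(v)$ to $v$ is a cycle $Z$.

*Step 2: The cycle $Z$ contains all of $A$.* Suppose not, and let $y$ be the last member of $A$ before $d(v)$ on the path. Then $r(v,y)=0$, so $c_y\le qc_v$ by Lemma 3, and $y$ is cheap. Her successor on the path thus belongs to $A$, which forces $d(y)=d(v)$. If $v$ nominates $y$ instead, her path gains one voter at distance zero directly after herself and is otherwise unchanged. This multiplies her cost by $q$, a contradiction.

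*Step 3: All members are cheap.* Let $i$ have the largest cost in $A$, and let $i'$ be the next member of $A$ along $Z$. Then $r(i',i)\le q^{k-1}$. Lemma 3 gives $c_i\le qc_i+\tau q^k$, that is, $c_i\le\eta$.

Consequently no ballot from $A$ leaves $A$, and $\mathrm{Lost}(\boldsymbol d)\ge kMq^k=\Omega(\log n)$.

Finally, perturb the instance into general position. There are finitely many profiles, and profitable deviations survive small perturbations. So a sufficiently small perturbation creates no new pure NE, and it preserves the cyclic one by Lemma 13. The number of lost ballots of a profile does not depend on positions. Observation 1 gives the bound on the gap. ∎

### Proof of Theorem 9

Let $\beta=1+p<1/q$ and $t_s=\beta^{-s}$. For $s\ge0$, *class $s$* consists of the voters with tolerance in $(t_{s+1},t_s]$. Lemma 12 applies to every subset of class $s$, with $\tau=t_s$ and $\theta=p^2/q$.

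(1) Symmetric instances satisfy mutual acceptance, so the lower bound follows from Theorem 7.

For the upper bound, voters with tolerance below $1/n$ have total cost at most $1$. It therefore suffices to consider the $O(\log n)$ classes with $t_s\ge1/n$. For class $s$, cut $[0,\infty)$ into consecutive half-open cells of length $t_{s+1}/2$. A *group* $G$ is the set of all class-$s$ voters in one cell $Q_G$, provided that it is nonempty. Let $\ell_G$ be the diameter of its positions. By Lemma 12(1),
$$\theta\sum_{i\in G}c_i\le\ell_G(1+\log_{1/q}n)+3t_s/p.$$
Class $s$ has at most $2/t_{s+1}+1$ groups. The last terms thus add up to $O(1)$ per class and to $O(\log n)$ overall. It remains to prove that $\sum_G\ell_G=O(1)$.

Fix a point $y$ that lies in the cell of some group. Each class has at most one group whose cell contains $y$. Let $s^*$ be the largest index of a class with such a group, and let $j$ be a member of that group. If $i$ belongs to such a group $G$ of class $s\le s^*$, then
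$$\mathrm{dist}(i,j)\le t_{s+1}/2+t_{s^*+1}/2\le t_{s+1}<\tau_i.$$
Mutual acceptance gives $\mathrm{dist}(i,j)\le\tau_j\le t_{s^*}$. Hence $\ell_G\le2t_{s^*}$, and
$$\sum_{G:\ y\in Q_G}\frac{\ell_G}{|Q_G|}\le\sum_{s\le s^*}\frac{4t_{s^*}}{t_{s+1}}\le\frac{4\beta^2}{\beta-1}\le\frac{16}p.$$
The cells of all groups lie in $[0,3/2]$. Integrating over $y$ yields $\sum_G\ell_G\le24/p$.

(2) The upper bound follows from Theorem 4 and Expression (1), with $D=1$ and $\varepsilon_0=1/n$.

For the lower bound, let $h=\lceil k\log_2(2/q)\rceil$, where $k$ is the largest integer for which $2^h\le n$. Then $k=\Theta(\log n)$. For each *level* $s\in\{2,\dots,k\}$, put
$$w_s=2^{s-h},\qquad\tau^{(s)}=w_sq^{1-s}\le q.$$
At each of the $1/(2w_s)$ odd multiples of $w_s$ in $[0,1]$, place a cluster of $s$ voters with tolerance $\tau^{(s)}$. This uses at most $\sum_{s\ge2}s\,2^{h-s-1}=\frac34 2^h$ voters. The remaining voters, at least $n/4$ in number, form a cluster at $0$ with tolerance $w_2$.

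Consider the cyclic profile. A cluster $A$ of level $s$ has $\tau_AL_A/q=w_s$. Every other cluster of level at least $s$, and the cluster at $0$, is located at a different multiple of $w_s$. For these, (C2) holds. A cluster $B$ of lower level has $L_B\ge q^{s-1}$, so (C3) holds. If $A$ is the cluster at $0$, then (C2) holds because all other clusters are at distance at least $w_2$.

By Lemma 13, the cyclic profile is a pure NE, also after a small perturbation. Level $s$ has total cost
$$\frac1{2w_s}\cdot s\cdot\tau^{(s)}q^s=\frac{sq}2.$$
The sum over all levels is $\Omega(k^2)=\Omega(\log^2n)$. By Observation 1, the gap has the same order.

(3) By Lemma 12(1), each class has total cost $O(\log n)$. Class $s$ therefore loses $O((\log n)/t_{s+1})$ ballots in expectation. Nonempty classes have $t_s\ge\tau_{\min}$, so the geometric sum is $O((\log n)/\tau_{\min})$. ∎

### Proof of Theorem 10

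The first bound is Lemma 12(2) with $S=V$, $\beta=1$ and $\theta=p/q$. The lower bound is the mixed case of Lemma 14 with $D=1$, where $m\sim\sqrt{q\tau n/p}$. For arbitrary tolerances, use Theorem 4 and Expression (1) with $\varepsilon_0=n^{-1/2}$. ∎

### Proof of Theorem 11

For a pure NE, Theorem 4 and Expression (1) give
$$\mathrm{Cost}\le n\varepsilon_0+O\big(\varepsilon_0^{1-D}\log(2/\varepsilon_0)\big),$$
and we take $\varepsilon_0=((\ln n)/n)^{1/D}$. For a CCE, they give $\mathrm{Cost}\le n\varepsilon_0+O(\varepsilon_0^{-D})$, and we take $\varepsilon_0=n^{-1/(D+1)}$.

For the lower bounds, Lemma 14 shows that both $\mathrm{Lost}$ and $\mathrm{Gap}$ can be $\Omega(mM^{D-1})=\Omega(n^{1-1/D}m^{1/D})$. Substituting $m=\Theta(\log n)$ in the pure case and $m=\Theta(n^{1/(D+1)})$ in the mixed case gives the stated orders. ∎
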